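# Optimal Bayesian Monitoring of a Diffusive Particle on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a simple random walk on the line can be tracked by independent noisy site detectors when the monitoring strength, defined as the Kullback-Leibler divergence at the occupied site, averages at most $\rho$ per step. Steady weak monitoring is known to leave a posterior entropy $\ln(1/\rho)+O(1)$. For small $\rho$ and long times, we prove that the least time-averaged entropy over all predetermined, spatially uniform protocols is $\frac12\ln[\pi\ln(1/\rho)/(4\rho)]+o(1)$, and that periodic flashes attain it. Allowing feedback and site-dependent detectors lowers the optimum by between $0.41$ and $0.73$ nats. In this larger class the optimal time-averaged error law is asymptotically triangular, with mean-square error $\ln(1/\rho)/(12\rho)$. For the cumulative budget of a strength $t^{-\alpha}$ with $0<\alpha<1$, the optimal time-averaged entropy grows as $\frac\alpha2\ln t+\frac12\ln\ln t+O(1)$. The threshold exponent can therefore be moved from $1/2$ to $1$, and no further.

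---

In monitored quantum systems, the rate of measurements decides whether entanglement can build up [1,2], and at a given rate their placement can matter as well [3]. In the classical counterpart, an observer follows a hidden stochastic motion by Bayes' rule. For a random walker, the posterior is a normalized directed-polymer partition function, and it has been studied on the line, on trees and in higher dimensions [4–7].

For a walker on the line, Gerbino, Giachetti, Le Doussal and De Luca [8] computed the average of the entropy

$$S_t=-\sum_j p^{(t)}_j\ln p^{(t)}_j \tag{1}$$

of the posterior $p^{(t)}$. Their monitoring strength is the Kullback-Leibler (KL) divergence between the outcome laws at an occupied and an empty site. In the weak-noise limit, with constant divergence $\rho$ per step, their saturation value reads, in lattice units,

$$\langle S_\infty\rangle\simeq\ln(1/\rho)+1+\gamma_{\rm E}-2\ln2 . \tag{2}$$

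For a strength decaying as $t^{-\alpha}$ they found $\langle S_t\rangle\simeq\min(\alpha,\frac12)\ln t$. They left open what optimized protocols could achieve.

In this Letter we determine how far these laws can be improved at the same average strength. The optimal long-time entropy is

$$\tfrac12\ln(1/\rho)+\tfrac12\ln\ln(1/\rho)+O(1), \tag{3}$$

which is half of Eq. (2) at leading order. The lower bound allows arbitrary outcome laws, varying in space and time and chosen from all earlier observations. Heuristically, singling out one site among $\ell$ costs a divergence $\ln\ell$. This must be repeated every $\ell^2$ steps, so that $\rho\simeq\ln\ell/\ell^2$.

The closest earlier optimality results concern noiseless reports from a sensor that sees the particle. There it is optimal to report when the error reaches a threshold, and for Brownian motion the mean-square error is one sixth of the mean time between reports [9–12]. Hajek, Mitzel and Yang [10] proved optimality for random walks by rearrangement, an idea that we borrow. Our observer has no such sensor. The new step is to show that noisy site measurements, however they are combined, are worth no more than exact reports priced at $\frac12\ln(1/\rho)$ each. Prices of this logarithmic kind are familiar from communication at minimal cost [13].

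*Model and results.*—The position $X_t$ is a simple random walk on $\mathbb Z$ with $X_0=0$, and $G_t$ denotes its law. After step $t$, every site $j$ returns a real outcome. Given the path and the earlier outcomes, these are independent, with law $P_{1,t,j}$ if $j=X_t$ and $P_{0,t,j}$ otherwise.

A *protocol* specifies these pairs, with $P_1\ll P_0$, as measurable functions of the earlier record, which may include an independent random seed. It is *uniform* if the pairs depend on $t$ only, as in the lattice model of Ref. [8]. It is *Gaussian* if every pair has the form $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(\beta,1)$, whose divergence is $\beta^2/2$.

Let $L_{t,j}$ be the likelihood ratio $dP_{1,t,j}/dP_{0,t,j}$ at the observed outcome. The cost of round $t$ is

$$\delta_t=\langle D_{t,X_t}\rangle,\qquad D_{t,j}=D_{\rm KL}(P_{1,t,j}\|P_{0,t,j}), \tag{4}$$

where $\langle\cdots\rangle$ averages over paths and records. For uniform protocols this is the monitoring strength of Ref. [8]. In general it is a dose received by the particle, and measuring empty sites is free.

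An overline denotes the average over paths, records and a window of $T$ consecutive rounds. A protocol has *budget* $\rho$ on the window if $\overline\delta\le\rho$. We set

$$\lambda=\ln(1/\rho),\qquad \ell=\sqrt{\lambda/(2\rho)}, \tag{5}$$

and take the limit $\rho\to0$, $T/\ell^2\to\infty$. The lower bounds below hold uniformly over protocols and windows. The constructions do not depend on $T$ and are evaluated on the windows $\{1,\dots,T\}$.

**(I)** *Every uniform protocol with budget $\rho$ satisfies*

$$\overline S\ge\ln\ell+\tfrac12\ln\tfrac\pi2-o(1), \tag{6}$$

*and a periodic uniform Gaussian protocol with budget $\rho$ attains equality.*

**(II)** *For every protocol with budget $\rho$, every estimate $\hat X_t$ based on the record up to time $t$, and every $r\in[0,1]$,*

$$\overline{\mathbf 1\{|X-\hat X|>r\ell\}}\ge(1-r)^2-o(1),\qquad \overline{(X-\hat X)^2}\ge(1-o(1))\frac{\ell^2}{6}, \tag{7}$$

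$$\overline S\ge\ln\ell-\tfrac12-o(1). \tag{8}$$

*One Gaussian feedback protocol with budget $\rho$, with a suitable estimate, attains all the bounds (7) and has*

$$\overline S\le\ln\ell+\tfrac12-\ln2+o(1). \tag{9}$$

**(III)** *Fix any $\beta>0$. For small enough $\rho$, a uniform protocol with budget $\rho$ that only switches Gaussian detectors of strength $\beta$ on and off achieves $\sup_t\langle S_t\rangle\le\ln\ell+C_\beta$.*

We use three standard facts. First, $\max_jG_n(j)\le(n+1)^{-1/2}$. Second, the entropy $H(G_n)$ is nondecreasing and equals $\frac12\ln(\pi en/2)+o(1)$ for large $n$. Third, Gibbs' inequality gives $\langle S_t\rangle\le\langle-\ln\pi(X_t)\rangle$ for any trial distribution $\pi$ computed from the record.

*Capped directed polymer.*—Consider the block of rounds $t+1,\dots,t+m$. Condition on the path and record up to time $t$, and measure time and position from $(t,X_t)$. Let $\langle\cdots\rangle_0$ be the average in which the protocol receives only outcomes drawn from $P_0$, independently of the walk. We call such a record *noise*. Relative to this reference law, the true law has density $\Lambda_m$, where $\Lambda_i=\prod_{k\le i}L_{k,X_k}$.

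Write $\mathsf E$ for the free average over the walk at fixed record. Then $\mathsf E[\Lambda_m\mathbf 1_{X_m=y}]$ is the point-to-point polymer partition function. We cap the weight of each path at a level $M>e$:

$$\tilde\Lambda_0=1,\qquad \tilde\Lambda_i=\min(\tilde\Lambda_{i-1}L_{i,X_i},M),\qquad \tilde z(y)=\mathsf E[\tilde\Lambda_m\mathbf 1_{X_m=y}]. \tag{10}$$

The mass removed by the cap, and the excess of what remains over free diffusion, are

$$q=1-\langle\tilde\Lambda_m\rangle_0,\qquad \eta=\Big\langle\sum_y[\tilde z(y)-\kappa G_m(y)]_+\Big\rangle_0 . \tag{11}$$

Here $\kappa=1-q$ for a uniform protocol and $\kappa=1$ otherwise. Let $q_t,\eta_t$ be the averages of $q,\eta$ over the conditioning. In Sec. A of the End Matter (EM) we prove that, with $w=\sqrt{2m\ln m}$,

$$q_t\le\frac{\sum_{i=1}^m\delta_{t+i}}{\ln M-1},\qquad \eta_t\le\Big[3M(w+1)\sum_{i=1}^m\frac{\delta_{t+i}}{\sqrt{i(m+1-i)}}\Big]^{1/2}+\frac2m . \tag{12}$$

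From now on $m=\lfloor1/(\rho\lambda)\rfloor$ and $M=\rho^{-1/2}\lambda^{-12}$, so that $M(w+1)\rho=O(\lambda^{-12})$. We sum Eq. (12) over all blocks contained in the window. Since $\sum_i[i(m+1-i)]^{-1/2}$ is bounded and the square root is concave,

$$\frac1T\sum_tq_t\le\frac{m\rho}{\ln M-1},\qquad \frac1T\sum_t\eta_t=O(\lambda^{-6}). \tag{13}$$

For small $\rho$ it follows that

$$\frac1T\Big[m+\sum_t(q_t+\eta_t)\Big]\le\varepsilon:=\frac{m\rho}{\ln M-1}+\lambda^{-5}+\frac mT=(1+o(1))\frac m{\ell^2}. \tag{14}$$

Note that $\varepsilon\sim2/\lambda^2$.

*Lower bound for arbitrary protocols.*—For a distribution $p$, let $U_p(s)$ be the sum of its $s$ largest entries. This function is concave on the integers $s\ge0$, with $U_p(0)=0$. Define the linear, order-preserving operator

$$(QU)(0)=0,\qquad (QU)(s)=\tfrac12[U(s-1)+U(s+1)]\quad(s\ge1).$$

One free step obeys

$$U_{G_1*p}\le QU_p . \tag{15}$$

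Indeed, if $|A|=s\ge1$, then $(G_1*p)(A)$ is the mean of the $p$-masses of $(A-1)\cup(A+1)$ and $(A-1)\cap(A+1)$. These sets have $s+k$ and $s-k$ elements for some $k\ge1$, and concavity gives Eq. (15).

Let $U_t=\langle U_{p^{(t)}}\rangle$, and let $A$ be the set of the $s$ most likely sites at time $t+m$. Given the past, with $X_t=x$, Eq. (11) and $\tilde\Lambda_m\le\Lambda_m$ bound the probability of $X_{t+m}\in A$ by

$$q+\eta+\langle G_m(A-x)\rangle_0 .$$

The reference law of $A$ depends on the earlier record but not on $x$. We may therefore average over $x\sim p^{(t)}$ inside the last bracket and apply Eq. (15) $m$ times. This gives $U_{t+m}\le Q^mU_t+q_t+\eta_t$. Averaging over the window, with the first $m$ terms bounded by $1$, we obtain

$$\overline U\le Q^m\overline U+\varepsilon . \tag{16}$$

To solve this inequality, set $V=\frac1m\sum_{i=0}^{m-1}Q^i\overline U$ and $b=\lfloor\sqrt{m/\varepsilon}\rfloor=(1+o(1))\ell$. Then

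$$V-QV=\frac{\overline U-Q^m\overline U}{m}\le\frac1{b^2},$$

so $V(s)+s^2/b^2$ is convex. It vanishes at $s=0$ and is at most $2$ at $s=b$. Hence $V(s)\le2s/b-s^2/b^2$ for $s\le b$. Concavity gives $Q\overline U\le\overline U$, so $Q^i\overline U$ is nonincreasing in $i$ and $Q^m\overline U\le V$. Using Eq. (16) once more,

$$1-\overline U(s)\ge(1-s/b)^2-\varepsilon,\qquad0\le s\le b . \tag{17}$$

An interval of length $2r\ell$ contains at most $r\ell+1$ sites with the parity of $t$. Equation (17) thus gives the first bound in Eq. (7), uniformly in $r$. The second follows from $\int_0^12r(1-r)^2dr=1/6$.

For the entropy, sort $p$ in decreasing order. It is then a mixture of the uniform laws on $\{1,\dots,k\}$, with weights $k(p_k-p_{k+1})$. With $g(k)=k\ln k-(k-1)\ln(k-1)$, concavity of the entropy and summation by parts give

$$H(p)\ge\sum_kp_kg(k)=\sum_{s\ge1}[g(s+1)-g(s)]\,[1-U_p(s)].$$

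Here $g$ is increasing, $g(1)=0$, $g(b)=\ln b+1+o(1)$, and $s[g(s+1)-g(s)]\to1$. Inserting Eq. (17) for $s<b$ yields $\overline S\ge(1-\varepsilon)g(b)-\frac32-o(1)$. Since $\varepsilon\ln b\to0$, this is Eq. (8).

*Uniform protocols and flashes.*—For a uniform protocol, the cap removes on average the same fraction of the weight of every path. This leads to the stronger bound (6), proved in Sec. B of the EM. Here we show that it is attained, using a fractional-moment bound in the manner of Gallager [14].

Measure only at times $t_1<t_2<\cdots$, with gaps $\tau_k=t_k-t_{k-1}$ and $t_0=0$. At time $t_k$, use Gaussian detectors of divergence $D_k$ on all sites. With $X=X_{t_k}$ and prior $p^-=G_{\tau_k}*p^{(t_{k-1})}$, Bayes' rule reads

$$\frac1{p^{(t_k)}_X}=1+\frac{\sum_{j\ne X}p^-_jL_{t_k,j}}{p^-_X\,L_{t_k,X}} . \tag{18}$$

Fix $0<\theta\le\frac12$. Given the past and $X$, the numerator has mean at most $1$ and is independent of $L_{t_k,X}$, while $\langle L_{t_k,X}^{-\theta}\rangle=e^{-\theta(1-\theta)D_k}$.

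Moreover, $p^-_X$ is at least the previous posterior at the previous position times $G_{\tau_k}(\Delta)$, where the displacement $\Delta$ is independent of the past. The Jensen and Cauchy-Schwarz inequalities give

$$\langle G_\tau(\Delta)^{-\theta}\rangle^{1/\theta}\le\Big(\sum_j\sqrt{G_\tau(j)}\Big)^2\le2\sum_j\frac1{1+j^2/\tau}\le9\sqrt\tau .$$

Raise Eq. (18) to the power $\theta$ and use $(1+x)^\theta\le1+x^\theta$. The moments $A_k=\langle(p^{(t_k)}_X)^{-\theta}\rangle$ then satisfy $A_0=1$ and

$$A_k\le1+\chi_kA_{k-1},\qquad \chi_k=\big[9\sqrt{\tau_k}\,e^{-(1-\theta)D_k}\big]^\theta .$$

If every $\chi_k\le\chi<1$, then $A_k\le1/(1-\chi)$. Jensen's inequality and subadditivity of the entropy imply

$$\langle S_{t_k+i}\rangle\le\frac1\theta\ln\frac1{1-\chi}+H(G_i). \tag{19}$$

Choose $\theta=\lambda^{-1/4}$, $D_k=D=(1+3\theta)\lambda/2$ and $\tau_k=\tau=\lceil D/\rho\rceil=(1+o(1))\ell^2$. The budget is respected. Also $\ln\chi=-(1+o(1))\sqrt\lambda$, so the first term of Eq. (19) tends to zero. The second averages to $\frac12\ln(\pi\tau/2)+o(1)$ over a period, and an incomplete last period adds at most $O(\tau/T)$. This matches Eq. (6).

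*Feedback.*—To saturate Eq. (7), we leave unmeasured the region where the particle is believed to be. This combines the threshold rule of Refs. [9–12] with the dark spot of MINFLUX microscopy [15]. Set $\nu=\lambda^{-1/8}$, $R=(1+\nu)\ell$ and $\omega=e^{-\sqrt\lambda}$.

The observer keeps an estimate $\hat X$, initially $0$. Every $m$ steps, each site $\hat X+j$ with $|j|>R$ is measured with Gaussian strength $\beta_j$, and it *fires* if its outcome exceeds $h_j$, where

$$h_j=\sqrt{2\ln\frac{|j|^{10}}{\omega R^9}},\qquad\beta_j=h_j+\sqrt{2\ln(1/\omega)} . \tag{20}$$

The estimate moves to a nearest firing site, if there is one. The growth of $h_j$ controls distant false alarms, so a lost particle is recovered. In Sec. C of the EM we verify the budget, equality in Eq. (7), and Eq. (9). Statement (III) is proved in Sec. D.

*Power-law budgets.*—Fix $0<\alpha<1$ and $C>0$, and require $\sum_{s\le t}\delta_s\le Ct^{1-\alpha}$ for all $t$. On the window $(t,2t]$ we may take $\rho=2Ct^{-\alpha}$, and then $\ell^2\asymp t^\alpha\ln t\ll t$. By Eq. (8), every protocol satisfies on that window

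$$\overline S\ge\frac\alpha2\ln t+\frac12\ln\ln t-O(1). \tag{21}$$

Conversely, use flashes at $t_k=B\lceil(k\ln(k+2))^{1/(1-\alpha)}\rceil$, with an integer $B\ge3$. Taking $\theta=\frac12$ and $D_k=2\ln(36\sqrt{\tau_k})$ gives $\chi_k=\frac12$. The cost up to $t_k$ is at most $C_\alpha k\ln(k+2)\ln B$, which is below $Ct_k^{1-\alpha}$ for large $B$. Since $\tau_{k+1}\asymp t_k^\alpha\ln t_k$, Eq. (19) gives

$$\langle S_t\rangle\le\frac\alpha2\ln t+\frac12\ln\ln t+O(1)$$

at every large time. Rescheduling therefore reduces the diffusive coefficient $\frac12$ for every $\alpha<1$. The budget of a strength $t^{-\alpha}$ with $\alpha\ge1$ obeys the constraint for every exponent below $1$, so by Eq. (21) the coefficient then stays $\frac12$.

*Discussion.*—The laws of Ref. [8] describe weak measurements spread evenly in time. At leading order, concentrating the same budget halves the saturation entropy, and by (III) this works even with arbitrarily weak detectors. Feedback then adds little. Comparing Eqs. (6), (8) and (9), its asymptotic gain lies between $\frac12\ln(2\pi/e)\approx0.419$ and $\frac12\ln(\pi e/2)\approx0.726$ nats.

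For feedback protocols we have determined the optimal error law, but not the additive constant of the entropy. Equations (8) and (9) confine that constant to an interval of length $1-\ln2$. The time-averaged error law does not fix it, because the observer also knows the time since the last detection. The best constant in (III) and the extension to higher dimensions also remain open.

## References

[1] Y. Li, X. Chen and M. P. A. Fisher, Phys. Rev. B **98**, 205136 (2018).

[2] B. Skinner, J. Ruhman and A. Nahum, Phys. Rev. X **9**, 031009 (2019).

[3] R. Pandey, *Demons on a Budget: Adaptive Measurement Placement at the Entanglement Phase Transition*, arXiv:2608.19248.

[4] T. Jin and D. G. Martin, Phys. Rev. Lett. **129**, 260603 (2022).

[5] S. W. P. Kim and A. Lamacraft, Phys. Rev. E **111**, 024135 (2025).

[6] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, Phys. Rev. Res. **7**, 033105 (2025).

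[7] E. McCulloch and A. Nahum, *Bayesian Tracking of a Diffusing Target in Two and Three Dimensions*, arXiv:2609.00144.

[8] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, *Bayesian Monitoring of a Diffusive Particle in One Dimension*, arXiv:2609.28655.

[9] K. J. Åström and B. M. Bernhardsson, *Comparison of Riemann and Lebesgue sampling for first order stochastic systems*, Proc. IEEE CDC (2002).

[10] B. Hajek, K. Mitzel and S. Yang, IEEE Trans. Inf. Theory **54**, 608 (2008).

[11] K. Nar and T. Başar, *Sampling multidimensional Wiener processes*, Proc. IEEE CDC, 3426 (2014).

[12] Y. Sun, Y. Polyanskiy and E. Uysal-Biyikoglu, *Remote Estimation of the Wiener Process over a Channel with Random Delay*, arXiv:1701.06734.

[13] S. Verdú, IEEE Trans. Inf. Theory **36**, 1019 (1990); V. Chandar, A. Tchamkerten and D. Tse, *ibid.* **59**, 1213 (2013).

[14] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965).

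[15] F. Balzarotti *et al.*, Science **355**, 606 (2017).

[16] F. Comets and V. Vargas, *Majorizing multiplicative cascades for directed polymers in random media*, ALEA **2**, 267 (2006), arXiv:math/0510525.

## End Matter

*A) Proof of the block estimate.*—We prove Eq. (12) conditionally on the past, writing $\delta_i$ for the conditional cost of round $i$ of the block. Jensen's inequality then removes the conditioning.

Let $f(v)=v\ln v-v+1$, which is convex and nonnegative. The chain rule for the KL divergence gives $\langle f(\Lambda_m)\rangle_0=\sum_i\delta_i$. Let $\sigma$ be the first $i$ with $\Lambda_i>M$. We have $\tilde\Lambda_i\le\Lambda_i$, with equality before $\sigma$. Since $\Lambda_i$ is a martingale under the reference law, optional stopping gives

$$q\le\langle\Lambda_m\mathbf 1_{\sigma\le m}\rangle_0=\langle\Lambda_\sigma\mathbf 1_{\sigma\le m}\rangle_0\le\frac{\langle f(\Lambda_{\sigma\wedge m})\rangle_0}{\ln M-1}\le\frac{\sum_i\delta_i}{\ln M-1}.$$

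We turn to $\eta$. Let $\mathcal F_i$ be generated by the record up to round $i$. We choose deterministic 1-Lipschitz functions $\phi_i$ on $[0,M]$, with $\phi_m(v)=v$ and $\phi_0(1)=\kappa$, such that for every site $j$

$$\big\langle\phi_i(\min(vL_{i,j},M))\,\big|\,\mathcal F_{i-1}\big\rangle_0\le\phi_{i-1}(v). \tag{22}$$

For a general protocol, take $\phi_i(v)=v$. For a uniform one, define $\phi_{i-1}$ backwards by equality in Eq. (22). This preserves the Lipschitz constant because $\langle L\rangle_0=1$, and it gives $\phi_0(1)=1-q$.

Define

$$u_i(j)=\mathsf E[\phi_i(\tilde\Lambda_i)\mathbf 1_{X_i=j}],\qquad \zeta_i(j)=u_i(j)-\langle u_i(j)|\mathcal F_{i-1}\rangle_0 .$$

By Eq. (22), $u_i\le G_1*u_{i-1}+\zeta_i$. Iterating,

$$\tilde z\le\kappa G_m+\xi,\qquad \xi=\sum_{i=1}^mG_{m-i}*\zeta_i . \tag{23}$$

Given $\mathcal F_{i-1}$, the variable $\zeta_i(j)$ is centered and depends only on the new outcome at site $j$. All the $\zeta_i(j)$ are therefore orthogonal, even with feedback.

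For $0\le v\le M$, the difference $|\min(vL,M)-v|$ is bounded both by $v|L-1|$ and by $M$. Together with the elementary inequality $3(L-1)^2\le(2L+4)f(L)$, this gives

$$[\min(vL,M)-v]^2\le Mv\min\{(L-1)^2,|L-1|\}\le3Mv\,f(L). \tag{24}$$

The conditional variance of $u_i(j)$ is at most its mean-square distance from the $\mathcal F_{i-1}$-measurable quantity $\mathsf E[\phi_i(\tilde\Lambda_{i-1})\mathbf 1_{X_i=j}]$. Apply the Lipschitz bound, Cauchy-Schwarz for $\mathsf E$, Eq. (24), and $\langle f(L_{i,j})|\mathcal F_{i-1}\rangle_0=D_{i,j}$. The result is

$$\langle\zeta_i(j)^2|\mathcal F_{i-1}\rangle_0\le3M\,G_i(j)\,D_{i,j}\,\mathsf E[\tilde\Lambda_{i-1}\mathbf 1_{X_i=j}].$$

Since $\tilde\Lambda\le\Lambda$ and $\langle\Lambda_{i-1}D_{i,X_i}\rangle_0=\delta_i$, summing gives $\sum_j\langle\zeta_i(j)^2\rangle_0\le3M\delta_i/\sqrt i$. Orthogonality and $\sum_yG_n(y)^2\le(n+1)^{-1/2}$ then yield

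$$\Big\langle\sum_y\xi(y)^2\Big\rangle_0\le3M\sum_{i=1}^m\frac{\delta_i}{\sqrt{i(m+1-i)}} .$$

At most $w+1$ reachable sites have $|y|\le w$. By Eq. (23) and Cauchy-Schwarz, their contribution to $\eta$ is at most the square root in Eq. (12). Because $\langle\tilde z(y)\rangle_0\le G_m(y)$, the other sites contribute at most $\sum_{|y|>w}G_m(y)\le2e^{-w^2/2m}=2/m$. This proves Eq. (12).

*B) Lower bound for uniform protocols.*—Let $n=\lfloor1/\varepsilon\rfloor$, so that $n\sim\lambda^2/2$ and $nm=(1+o(1))\ell^2$. Fix $t$ in the window and consider the blocks $(t-km,t-(k-1)m]$ for $k=1,\dots,n$.

Using independent coins, declare each block inside the window *quiet* with probability $\tilde\Lambda_m/\Lambda_m$, computed on that block. Blocks not contained in the window are never quiet. Let $N\le n$ be the number of consecutive quiet blocks, counted back from $t$.

The protocol is uniform, so each block, seen from its starting position, is independent of everything before it. Write $q^{(k)}=q_{t-km}$ and $\eta^{(k)}=\eta_{t-km}$. A block $k$ inside the window is quiet with probability $1-q^{(k)}$. Given that it is quiet, its displacement and record have density $\tilde z/(1-q^{(k)})$ relative to counting measure times the noise law. By Eq. (11), this law is at total variation distance $\eta^{(k)}/(1-q^{(k)})$ from the product of $G_m$ and the noise law.

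Now reveal $N$ and $X_{t-Nm}$ to the observer, which can only lower the average entropy. Condition on $N=i$, on this position and on the earlier record. The joint law of the displacement and record over the last $i$ blocks is then within total variation distance

$$d_i=\sum_{k\le i}\frac{\eta^{(k)}}{1-q^{(k)}}$$

of a law in which the displacement has distribution $G_{im}$ and is independent of the record. Here we used that the noise law is translation invariant, so that returning to fixed coordinates preserves independence. Since $\Pr(N\ge k)\le1-q^{(k)}$, we have $\langle d_N\rangle\le\sum_k\eta^{(k)}$, summed over blocks inside the window. Equation (13) gives $\overline{d_N}=O(n\lambda^{-6})=O(\lambda^{-4})$.

Two joint laws at distance $d$ share a common component of weight $1-d$. Conditional entropy is concave in the joint law, and revealing the component lowers it by at most the binary entropy of $d$, which is at most $2\sqrt d$. As the displacement takes at most $nm+1$ values, its conditional entropies under the two laws differ by at most $d\ln(nm+1)+2\sqrt d$. Since $\ln(nm+1)=O(\lambda)$,

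$$\overline S\ge\overline{H(G_{Nm})}-o(1).$$

For $i<n$, the event $N=i$ can occur in two ways. Block $i+1$ may be inside the window and not quiet. Otherwise it is the first block not contained in the window, which happens for at most $m$ values of $t$. By Eq. (14), the time-averaged probability of $N=i$ is thus at most $\varepsilon\le1/n$. Monotonicity of $H(G_k)$ gives

$$\overline{H(G_{Nm})}\ge\frac1n\sum_{i=0}^{n-1}H(G_{im})=\frac12\ln\frac{\pi nm}2+o(1),$$

where we used $(\ln m)/n\to0$. This proves Eq. (6) and completes (I).

*C) Analysis of the feedback protocol.*—In this section $C$ denotes absolute constants. Let $y_k$ and $e_k$ be the error $X-\hat X$ just before and just after the update at time $km$. Then $e_0=0$ and $y_k=e_{k-1}+\Delta_k$, where $\Delta_k\sim G_m$ is independent of the past.

By the Gaussian tail bound, an empty site $\hat X+j$ fires with probability at most $\omega R^9|j|^{-10}$. An occupied measured site fails to fire with probability at most $\omega$. If neither kind of mistake occurs, $e_k=y_k\mathbf 1_{|y_k|\le R}$. Otherwise $e_k$ equals $y_k$, or $y_k-j$ for a falsely firing $j$. Summing over $j$ gives $\Pr(|e_k|>R)\le C\omega$ and

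$$\big|\langle e_k^n|y_k\rangle-y_k^n\mathbf 1_{|y_k|\le R}\big|\le C\omega(y_k^n+R^n),\qquad n=2,4,8. \tag{25}$$

We also have $\langle y_k^8\rangle\le2^7(\langle e_{k-1}^8\rangle+105m^4)$ and $R^2/m\sim\lambda^2/2$. Induction with Eq. (25) gives $\langle e_k^8\rangle\le2R^8$ and $\langle y_k^8\rangle\le CR^8$ for all $k$. Consequently,

$$\langle y_k^n\mathbf 1_{|y_k|>R}\rangle=\langle y_k^n\rangle-\langle e_k^n\rangle+O(\omega R^n),\qquad n=2,4.$$

Now $\langle y_k^2\rangle=\langle e_{k-1}^2\rangle+m$ and $\langle y_k^4\rangle\ge\langle e_{k-1}^4\rangle+6m\langle e_{k-1}^2\rangle$. The sums over $k$ telescope, and for every $K$

$$\sum_{k=1}^K\langle y_k^2\mathbf 1_{|y_k|>R}\rangle\le Km\,(1+C\omega\lambda^2), \tag{26}$$

$$6m\sum_{k=0}^{K-1}\langle e_k^2\rangle\le\sum_{k=1}^K\langle y_k^4\mathbf 1_{|y_k|>R}\rangle+CR^4(1+K\omega). \tag{27}$$

We first check the budget. Equation (20) gives $h_j^2/2=\ln R+\sqrt\lambda+10\ln(|j|/R)$, with $\ln R=\lambda/2+O(\ln\lambda)$. Using $1+2\ln x\le x^2$, we find for $|j|>R$

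$$\frac{\beta_j^2}2\le(1+C\lambda^{-1/4})\,\frac\lambda2\,\frac{j^2}{R^2}.$$

By Eq. (26), the first $K$ updates cost at most $(1+C\lambda^{-1/4})(1+\nu)^{-2}\rho Km$. For small $\rho$ this is at most $\rho Km$.

Next we bound the mean-square error. Hoeffding's inequality for $\Delta_k$ gives $\Pr(|y_k|>(1+\nu)R)\le C\omega$. By Cauchy-Schwarz and the eighth-moment bound,

$$\langle y_k^4\mathbf 1_{|y_k|>R}\rangle\le(1+\nu)^2R^2\langle y_k^2\mathbf 1_{|y_k|>R}\rangle+C\sqrt\omega\,R^4 .$$

Insert this and Eq. (26) into Eq. (27), with $K=\lfloor T/m\rfloor+1$. Between updates the mean-square error grows by at most $m=o(\ell^2)$. Since $T\gg R^2$, we obtain $\overline{(X-\hat X)^2}\le(1+o(1))\ell^2/6$.

Let $F(r)=\overline{\mathbf 1\{|X-\hat X|>r\ell\}}$. This function is nonincreasing, and Eq. (7) gives $F(r)\ge(1-r)_+^2-o(1)$. We have just shown that $\int_0^\infty2rF(r)\,dr\le\frac16+o(1)$. Together these force $F(r)\to(1-r)^2_+$ for every $r$, so all the bounds (7) are attained.

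Finally, fix $\gamma>0$ and set $\psi(u)=(1-|u|)_++\gamma e^{-|u|}$. Use the trial distribution proportional to $\psi((j-\hat X_t)/\ell)$ on the sites with the parity of $t$. Its normalization is $(1+2\gamma+o(1))\ell/2$. The function $-\ln\psi$ is even, continuous and of linear growth. The convergence of $F$ and the second-moment bound therefore give

$$\overline S\le\ln\frac\ell2+2\gamma-\int_{-1}^1(1-|u|)\ln\psi(u)\,du+o(1)\le\ln\frac\ell2+2\gamma+\frac12+o(1).$$

Letting $\gamma\to0$ proves Eq. (9) and completes (II).

*D) Detectors of fixed strength.*—Let $Z_n=\mathsf E\Lambda_n$ for $n$ consecutive Gaussian rounds of strength $\beta$. We use two results of Comets and Vargas [16, Theorem 1.1, Eq. (2.3) and Corollary 2.5]. For every $\beta>0$ there is $c_\beta>0$ such that, for all $n$ and $\theta\ge0$,

$$\langle\ln Z_n\rangle_0\le-c_\beta n,\qquad\langle e^{\theta(\ln Z_n-\langle\ln Z_n\rangle_0)}\rangle_0\le e^{\beta^2\theta^2n/2}.$$

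Hence $\langle Z_n^\theta\rangle_0\le e^{-cn}$ for some $\theta\in(0,1)$ and $c>0$ depending only on $\beta$.

Take $n=\lceil2\lambda/c\rceil$ and $\tau=\lceil n\beta^2/(2\rho)\rceil\asymp\ell^2$. Measure during the last $n$ rounds of each period of length $\tau$, which respects the budget. Let $x_k$ be the position at the start of the $k$th burst, and let $x_0=0$.

Set $I_j=1$ if the partition function of that burst started from $j$ exceeds $1$, and $I_j=0$ otherwise. On noise, $I_j=1$ has probability at most $\langle Z_n^\theta\rangle_0\le\rho^2$. For the true starting point, $I_{x_k}=0$ has probability $\langle Z_n\mathbf 1_{Z_n\le1}\rangle_0\le\rho^2$. Each $I_j$ involves only sites within distance $n$ of $j$. Given the past, the tests with $|j-x_k|>2n$ therefore see only noise and are independent of $I_{x_k}$.

Define trial distributions $\pi_k$ recursively, starting from the point mass at $0$. Let $\pi_k^-$ be the convolution of $\pi_{k-1}$ with the uniform law on $\{-3\tau,\dots,3\tau\}$, and let $\pi_k(j)\propto\pi_k^-(j)(I_j+\rho^2)$. Write $\mu_k$ for the $\pi_k$-mass within distance $2n$ of $x_k$. Then $\pi_k^-(x_k)\ge\mu_{k-1}/(7\tau)$, and

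$$\frac1{\mu_k}\le1+\frac{\sum_{|j-x_k|>2n}\pi_k^-(j)(I_j+\rho^2)}{\pi_k^-(x_k)\,(I_{x_k}+\rho^2)} .$$

Given the past, the numerator has mean at most $2\rho^2$, and $(I_{x_k}+\rho^2)^{-1/2}$ has mean at most $2$. Taking square roots and using independence,

$$\langle\mu_k^{-1/2}\rangle\le1+2\rho\sqrt{14\tau}\,\langle\mu_{k-1}^{-1/2}\rangle .$$

For small $\rho$ the coefficient is below $\frac12$. Thus $\langle\mu_k^{-1/2}\rangle\le2$ and $\langle-\ln\mu_k\rangle\le2\ln2$ for all $k$.

For $k\tau\le t<(k+1)\tau$, use as trial distribution the convolution of $\pi_k$ with the law proportional to $e^{-|j|/\sqrt\tau}$. Its value at $X_t$ is at least $\mu_k\,e^{-(|X_t-x_k|+2n)/\sqrt\tau}/(3\sqrt\tau)$. Since $\langle|X_t-x_k|\rangle\le\sqrt{2\tau}$, Gibbs' inequality gives $\langle S_t\rangle\le\frac12\ln\tau+O(1)\le\ln\ell+C_\beta$. This proves (III).
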